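\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Ra}{R^{adv}}
\newcommand{\Rn}{R^{nat}}
\newcommand{\hn}{h^{nat}}
\newcommand{\Gu}{\overline{G}}
\newcommand{\Gl}{\underline{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Sharp Three-Halves Law for the Accuracy-Robustness Tradeoff\\ in Arbitrary Gaussian Mixtures}
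\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For two balanced Gaussian classes, the natural accuracy lost by passing from the Bayes classifier to the optimal adversarial classifier is known to be quadratic in the adversarial budget $\epsilon$. We bound this gap for arbitrary Gaussian mixtures, with any number of classes, any mixing distribution within each class, and any attack norm. After a small random perturbation of the class proportions, the expected gap is $O(\epsilon^{3/2})$, with no assumption on separation, margins, or the decision boundary. The bound is non-asymptotic. For finite mixtures with a common covariance, it depends only on the attack radius in noise units, the size of the perturbation, and the logarithms of the numbers of classes and components. The exponent $3/2$ is optimal for every norm, and the perturbation cannot be omitted in general. With one Gaussian per class it can be omitted. In that case, with at least three classes and two features, the gap under $\ell_\infty$ or $\ell_2$ attacks is $\Theta(\epsilon^{3/2})$ for almost every choice of the means.
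\end{abstract}

\section{Introduction}
Classifiers trained to resist adversarial examples \cite{madry} usually make more mistakes on clean inputs. Part of this loss can be forced by the data distribution, whatever the algorithm and the sample size \cite{tsipras,trades}. That part is measured by the \emph{gap} between the natural risks of an optimal adversarial classifier and of the Bayes classifier.

Gaussian models have been the main testing ground. The optimal adversarial classifier is known for two Gaussian classes \cite{bhagoji,dan}, and for three classes with collinear means \cite{dobriban}. Its class-wise errors under imbalance are studied in \cite{hu}. These analyses rest on explicit formulas, which are not available for general mixtures. For many classes there is a dual formulation by optimal transport \cite{gjk}, but it does not by itself give a rate for the gap.

A second line of work treats binary adversarial classification as a perimeter regularization \cite{gm,bgm,bs}. Morris and Murray \cite{mm} proved that the optimal decision regions converge to the Bayes region. Morris, Murray and Stinson \cite{mms} recently obtained local Hausdorff rates for non-degenerate densities: $O(\sqrt\epsilon)$ when the Bayes boundary is Lipschitz, and $O(\epsilon)$ when it is regular with respect to the attack norm. Converted directly to risk, these give local gaps of $O(\epsilon)$ and $O(\epsilon^2)$, with constants depending on the densities and the dimension. They mention the multiclass case, with its junctions, as a future direction. Zhang, Peng and Yang \cite{zpy} find minimax rates for a different binary quantity, the adversarial risk minus the Bayes risk.

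Our starting point is the theorem of Mousavi Hosseini, Abouei and Rohban \cite{source}. For two balanced classes $\mathcal N(\pm\mu,\Sigma)$ and an $\ell_\infty$ adversary, they bound the gap by $O(\epsilon^2)$, with a lower bound of the same order when $\Sigma$ is diagonal. We remove the restrictions on the number of classes, the number of components, the class proportions and the norm, and we identify the exponent that replaces $2$. Theorem~\ref{thm:main} bounds the gap of \emph{every} Gaussian mixture by $O(\epsilon^{3/2})$, on average over slightly perturbed class proportions. Theorem~\ref{thm:fixed} treats fixed proportions with one Gaussian per class. It recovers the quadratic bound for collinear means, and shows that the order is generically $\epsilon^{3/2}$ once three decision regions meet. To our knowledge, these are the first bounds of order $o(\epsilon)$ for general multiclass mixtures, and the first that are uniform over all mixing distributions.

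\section{Preliminaries and Notation}
Labels lie in $[K]=\{1,\dots,K\}$ with $K\ge2$. The adversary uses a norm $\|\cdot\|$ on $\R^d$ with closed unit ball $B$ and dual norm $\|\cdot\|_*$. We write $|\cdot|$ for the Euclidean norm, $\|v\|_A=\sqrt{v^TAv}$, and $\phi,\Phi$ for the standard Gaussian density and CDF.

\begin{definition}
Let $\Sigma$ be positive definite, let $\pi$ be a positive probability vector, and let $\nu_1,\dots,\nu_K$ be Borel probability measures on $\R^d$. The \emph{$(\nu,\Sigma,\pi)$-Gaussian mixture} is the law of $(x,y)$, where
\[
\Prb[y=k]=\pi_k,\qquad \theta\mid y\sim\nu_y,\qquad x\mid\theta,y\sim\mathcal N(\theta,\Sigma).
\]
The mixture is \emph{simple} if the $\nu_k$ are point masses at distinct points $\mu_k$.
\end{definition}

This covers any labelled distribution observed through Gaussian noise. It also covers finite mixtures with unequal nonsingular covariances, by taking $\Sigma$ below all of them. Let $N\le\infty$ be the number of points in the union of the supports of the $\nu_k$. Our bounds involve
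\[
r=\epsilon\max_{v\in B}\|v\|_{\Sigma^{-1}},\qquad \Lambda=\ln K+\min(d,\ln N).
\]
Thus $r$ is the attack radius in noise units. For $\Sigma=I$ it equals $\epsilon$ under $\ell_2$ attacks and $\epsilon\sqrt d$ under $\ell_\infty$ attacks.

A classifier is a Borel map $h:\R^d\to[K]$, with risks
\[
\Rn(h)=\Prb[h(x)\ne y],\qquad \Ra(h)=\Prb[\exists x'\in x+\epsilon B:\ h(x')\ne y].
\]
The second event is analytic, so it is measurable in the completion. Let $p_k$ be $\pi_k$ times the density of class $k$. The Bayes classifier $\hn$ picks the smallest $k$ maximizing $p_k(x)$. Put $\cE(h)=\Rn(h)-\Rn(\hn)$ and $\Ra_*=\inf_h\Ra(h)$.

To avoid questions of existence and uniqueness, we define the largest and smallest gaps
\[
\Gu=\lim_{\eta\downarrow0}\sup\{\cE(h):\Ra(h)<\Ra_*+\eta\},\qquad
\Gl=\lim_{\eta\downarrow0}\inf\{\cE(h):\Ra(h)<\Ra_*+\eta\}.
\]
The gap of every optimal adversarial classifier lies between them. We also use the robustness given up by the Bayes classifier, $S=\Ra(\hn)-\Ra_*$, and for $\lambda>0$ the quantity
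\[
T_\lambda=\sup_h\big[\Ra(\hn)-\Ra(h)+(1-\lambda)\cE(h)\big].
\]
All of these are Borel functions of $\pi$. Evaluating the bracket along minimizing sequences for $\Ra$ gives
\begin{equation}\label{eq:T}
S+\tfrac12\Gu\le T_{1/2},\qquad (\lambda-1)\Gl\ge S-T_\lambda\quad(\lambda>1).
\end{equation}

\section{Warm-up: Two Classes}
We first record the exact leading term in the model of \cite{source}, for all covariances, proportions and norms. It is an elementary consequence of the known form of the optimal classifier, and is proved in Appendix~\ref{app:binary}.

\begin{proposition}\label{prop:binary}
Let the classes be $\mathcal N(\pm\mu,\Sigma)$, $\mu\ne0$, with proportions $\pi_\pm$. Put $a=\|\mu\|_{\Sigma^{-1}}$, $b=\frac12\ln(\pi_+/\pi_-)$, $\kappa=\|\Sigma^{-1}\mu\|_*/a$, and
\[
C_*=\min\{\|z\|^2_{\Sigma^{-1}}:z\in B,\ \ip{z}{\Sigma^{-1}\mu}=\|\Sigma^{-1}\mu\|_*\}-\kappa^2 .
\]
Then, as $\epsilon\to0$,
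\[
\Gl=\Gu=\sqrt{\pi_+\pi_-}\,\phi(a)\,e^{-b^2/(2a^2)}\Big(\frac{C_*}{a}+\frac{b^2\kappa^2}{a^3}\Big)\epsilon^2+o(\epsilon^2).
\]
\end{proposition}

For $\ell_\infty$ attacks, $C_*$ is the constant $C_{\Sigma,\mu}$ of \cite{source} whenever $\Sigma^{-1}\mu$ has no zero entry. So their lower bound holds in that case, for small $\epsilon$, without $\Sigma$ being diagonal.

The picture changes when a class has several components. The next proposition, proved in Appendix~\ref{app:degenerate}, shows that no exponent above $1$ holds for all mixtures.

\begin{proposition}\label{prop:degenerate}
For every odd $m\ge3$ there is a finite Gaussian mixture with $d=1$ and two balanced classes for which $\Gl$ and $\Gu$ are $\Theta(\epsilon^{1+1/m})$.
\end{proposition}

\section{Analysis of the Tradeoff for General Gaussian Mixtures}
\subsection{Perturbed Class Proportions}
The examples of Proposition~\ref{prop:degenerate} rely on finely tuned class proportions. In the spirit of smoothed analysis \cite{st}, we multiply each proportion by a random factor close to $1$ and leave the class distributions unchanged. Our main theorem, proved in Appendix~\ref{app:main}, shows that this is enough for every mixture.

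\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. Take any $(\nu,\Sigma,\pi)$-Gaussian mixture, any norm, any $\epsilon>0$ and any $\sigma\in(0,\frac12]$. Let $E_1,\dots,E_K$ be independent standard exponential variables, and let $\tilde\pi_k\propto\pi_ke^{\sigma E_k}$. Then the $(\nu,\Sigma,\tilde\pi)$-Gaussian mixture satisfies
\[
\E\big[S+\tfrac12\Gu\big]\le\E\,T_{1/2}\le\frac{C\,r^{3/2}\Lambda^{3/4}}{\sigma^2}.
\]
\end{theorem}

We draw attention to three consequences.
\begin{itemize}
\item Nothing is assumed about the $\nu_k$. Components may be arbitrarily close, far apart or light, and the Bayes boundary may be singular. For finite mixtures with a common covariance, the dimension enters only through $r$.
\item The bound on $S$ shows that the Bayes classifier is itself within $O(\epsilon^{3/2})$ of the optimal adversarial risk.
\item Every classifier satisfies $\cE(h)\le2(\Ra(h)-\Ra(\hn))+2T_{1/2}$. So the bound covers all classifiers that are at least as robust as the Bayes classifier. By Markov's inequality, for each fixed $\epsilon$ it holds with probability $1-\eta$ at the cost of a factor $1/\eta$.
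\end{itemize}

The proof constructs one attack that almost always succeeds against the Bayes classifier when success is possible, and that changes each class density very little. The attack moves a point towards the leading rival class. It is switched off in a layer of width about $\epsilon^{1/2}$ where the leading rival changes, and its direction is smoothed at a scale of about $\epsilon^{1/4}$. Each modification costs $\epsilon^{3/2}$.

\subsection{Gap Lower and Upper Bounds at Fixed Proportions}
Simple mixtures need no perturbation. Call $x$ a \emph{triple point} if exactly three classes maximize $p_k(x)$ and their means are not collinear. The next theorem is proved in Appendix~\ref{app:fixed}.

\begin{theorem}\label{thm:fixed}
Consider a simple Gaussian mixture and any norm.
\begin{enumerate}
\item For all $\epsilon>0$ we have $\Gu\le Cr^{3/2}$. If the means are collinear, then $\Gu\le Cr^2$. The constant depends only on $\pi$ and the distances $\|\mu_i-\mu_j\|_{\Sigma^{-1}}$.
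\item Suppose that classes $1,2,3$ meet at a triple point. Put $w_k=\Sigma^{-1}\mu_k$, and let $a_1=w_2-w_1$, $a_2=w_3-w_2$, $a_3=w_1-w_3$. Assume one of the following:
\begin{enumerate}
\item the norm is $\ell_\infty$, and no entry of $a_1,a_2,a_3$ is zero;
\item $\|\cdot\|_*$ is differentiable at $a_1,a_2,a_3$, and the sum $\Xi$ of its three gradients is not orthogonal to the span of $a_1,a_2$.
\end{enumerate}
Then there is $c>0$ such that $\Gl\ge c\,\epsilon^{3/2}$ for all small $\epsilon$.
\end{enumerate}
\end{theorem}

\begin{remark}
Condition (b) is the failure of the classical balance of forces at a junction of interfaces; see Lawlor and Morgan \cite{lm}. For $\ell_2$ it says that the triangle $w_1w_2w_3$ is not equilateral. Moving an unbalanced junction by $\delta$ gains about $\epsilon\delta$ in robustness and costs about $\delta^3$ in accuracy, so the best displacement is about $\sqrt\epsilon$.
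\end{remark}

Appendix~\ref{app:cor} deduces that the exponent $3/2$ is typical and cannot be improved.

\begin{corollary}\label{cor}
Let $d\ge2$, and fix $\Sigma$.
\begin{enumerate}
\item Let $K\ge3$, fix $\pi$, and let the norm be $\ell_\infty$ or $\ell_2$. For Lebesgue-almost every $(\mu_1,\dots,\mu_K)$, both $\Gl$ and $\Gu$ are $\Theta(\epsilon^{3/2})$.
\item For every norm there are three means such that, for all $\pi$ and $\sigma$, the perturbed simple mixture of Theorem~\ref{thm:main} satisfies $\liminf_{\epsilon\to0}\epsilon^{-3/2}\,\E\,\Gl>0$.
\end{enumerate}
\end{corollary}

\section{Conclusion}
The quadratic gap of two Gaussian classes does not survive the addition of a third class in general position. The exponent drops to $3/2$. After a small perturbation of the class proportions it drops no further, however many classes and components are added.

Our bounds are sharp in $\epsilon$, but we do not claim that the powers of $\Lambda$ and $\sigma$ are optimal. The lower bounds of order $\epsilon^{3/2}$ use three classes. For two classes, the local rate of \cite{mms} is better than ours when its regularity assumptions hold, and we have not determined the best exponent in Theorem~\ref{thm:main} for $K=2$.

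\begin{thebibliography}{99}
\bibitem{bhagoji} Bhagoji, A.~N., Cullina, D., and Mittal, P. Lower bounds on adversarial robustness from optimal transport. \emph{NeurIPS}, 2019.
\bibitem{bogachev} Bogachev, V.~I. \emph{Gaussian Measures}. American Mathematical Society, 1998.
\bibitem{bgm} Bungert, L., Garc\'ia Trillos, N., and Murray, R. The geometry of adversarial training in binary classification. \emph{Information and Inference}, 12, 2023.
\bibitem{bs} Bungert, L. and Stinson, K. Gamma-convergence of a nonlocal perimeter arising in adversarial machine learning. arXiv:2211.15223, 2022.
\bibitem{dan} Dan, C., Wei, Y., and Ravikumar, P. Sharp statistical guarantees for adversarially robust Gaussian classification. \emph{ICML}, 2020.
\bibitem{dobriban} Dobriban, E., Hassani, H., Hong, D., and Robey, A. Provable tradeoffs in adversarially robust classification. arXiv:2006.05161, 2020.
\bibitem{gjk} Garc\'ia Trillos, N., Jacobs, M., and Kim, J. The multimarginal optimal transport formulation of adversarial multiclass classification. \emph{JMLR}, 24, 2023.
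\bibitem{gm} Garc\'ia Trillos, N. and Murray, R. Adversarial classification: necessary conditions and geometric flows. \emph{JMLR}, 23, 2022.
\bibitem{hu} Hu, Y., Wu, F., Zhang, H., and Zhao, H. Understanding the impact of adversarial robustness on accuracy disparity. arXiv:2211.15762, 2022.
\bibitem{kv} Kalai, A. and Vempala, S. Efficient algorithms for online decision problems. \emph{J. Comput. System Sci.}, 71, 2005.
\bibitem{lm} Lawlor, G. and Morgan, F. Paired calibrations applied to soap films, immiscible fluids, and surfaces or networks minimizing other norms. \emph{Pacific J. Math.}, 166:55--83, 1994.
\bibitem{madry} Madry, A., Makelov, A., Schmidt, L., Tsipras, D., and Vladu, A. Towards deep learning models resistant to adversarial attacks. \emph{ICLR}, 2018.
\bibitem{mm} Morris, R. and Murray, R. Uniform convergence of adversarially robust classifiers. arXiv:2406.14682, 2024.
\bibitem{mms} Morris, R., Murray, R., and Stinson, K. On the tradeoff between robustness and geometric accuracy in adversarial training. arXiv:2610.22955, 2026.
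\bibitem{source} Mousavi Hosseini, A., Abouei, A.~M., and Rohban, M.~H. The interplay between distribution parameters and the accuracy-robustness tradeoff in classification. arXiv:2107.00247, 2021.
\bibitem{pj} Pydi, M.~S. and Jog, V. Adversarial risk via optimal transport and optimal couplings. \emph{ICML}, 2020.
\bibitem{st} Spielman, D.~A. and Teng, S.-H. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{J. ACM}, 51:385--463, 2004.
\bibitem{tsipras} Tsipras, D., Santurkar, S., Engstrom, L., Turner, A., and Madry, A. Robustness may be at odds with accuracy. \emph{ICLR}, 2019.
\bibitem{trades} Zhang, H., Yu, Y., Jiao, J., Xing, E., El Ghaoui, L., and Jordan, M.~I. Theoretically principled trade-off between robustness and accuracy. \emph{ICML}, 2019.
\bibitem{zpy} Zhang, Y., Peng, J., and Yang, Y. Nonparametric classification under adversarial attacks: decision-boundary geometry and optimal rates. arXiv:2611.19347, 2026.
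\end{thebibliography}

\appendix
\section*{Appendices}
Except in Appendices~\ref{app:lower} and~\ref{app:cor}, we apply the change of variables $x\mapsto\Sigma^{-1/2}x$ and transform the norm accordingly. Then $\Sigma=I$ and $r=\epsilon\rho$, where $\rho=\max_{v\in B}|v|$.

\section{Proof of Proposition \ref{prop:binary}}\label{app:binary}
We recall the argument of \cite{dan,source}. Let $z^*$ minimize $|\mu-\epsilon z|$ over $B$, and put $w=\mu-\epsilon z^*$, which is nonzero for small $\epsilon$. Then $z^*$ maximizes $\ip w\cdot$ over $B$. The attack $x\mapsto x-y\epsilon z^*$ shows that $\Ra(h)$ is at least the natural risk of $h$ for the classes $\mathcal N(\pm w,I)$. Equality holds for their Bayes classifier $\sign(\ip wx+b)$. Hence every minimizing sequence for $\Ra$ converges in probability to this classifier, whose natural risk is
\[
F(\alpha,\beta)=\pi_+\Phi(-\alpha-\beta)+\pi_-\Phi(-\alpha+\beta),\qquad \alpha=\ip w\mu/|w|,\quad\beta=b/|w|.
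\]

The point $z^*$ maximizes $\ip\mu z-\epsilon|z|^2/2$ over $B$. Let $z_0$ be the minimizer in the definition of $C_*$. Comparison with $z_0$ gives $|z^*|\le|z_0|$ and $\ip\mu{z^*}\ge\ip\mu{z_0}-O(\epsilon)$, so $z^*\to z_0$. The component of $z_0$ along $\mu$ is $\kappa$, and its orthogonal component has squared length $C_*$. Therefore
\[
\alpha=a-\frac{C_*\epsilon^2}{2a}+o(\epsilon^2),\qquad \beta=\frac ba+\frac{b\kappa\epsilon}{a^2}+o(\epsilon).
\]
Let $P=\sqrt{\pi_+\pi_-}\,\phi(a)e^{-b^2/(2a^2)}=\pi_\pm\phi(a\pm b/a)$. At the Bayes point $(a,b/a)$ we have $\partial_\alpha F=-2P$, $\partial_\beta F=0$ and $\partial_\beta^2F=2aP$. Taylor's formula finishes the proof. \qed

\section{Proof of Proposition \ref{prop:degenerate}}\label{app:degenerate}
We start with a lemma that underlies all our remaining upper bounds. An \emph{attack} is a random point $x'\in x+\epsilon B$, which may depend on $(x,\theta,y)$. Assume that $(x',y=k)$ has a density $q_k$, and put $\Delta_k=q_k-p_k$. The \emph{failure probability} of the attack is
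\[
D=\Prb\big[\hn(x')=y,\text{ but }\hn(x'')\ne y\text{ for some }x''\in x+\epsilon B\big].
\]
Bounding adversarial risk from below by the natural risk of attacked data is the easy direction of the duality in \cite{bhagoji,pj,gjk}. We use it with a suboptimal attack, in a role similar to that of the source condition in \cite{bs}.

\begin{lemma}\label{lem:cert}
Let $M_k=\max_{j\ne k}p_j$. For every attack and every $\lambda>0$,
\[
T_\lambda\le D+\sum_k\int\Big[|\Delta_k|-\frac\lambda2|p_k-M_k|\Big]_+dx .
\]
\end{lemma}

\begin{proof}
Write $i=\hn(x)$ and $j=h(x)$. We have $1-\Ra(h)\le\int q_j$, $1-\Ra(\hn)=\int q_i-D$ and $\cE(h)=\int(p_i-p_j)$. Hence the bracket defining $T_\lambda$ is at most
\[
D+\int\big[\Delta_j-\Delta_i-\lambda(p_i-p_j)\big]dx .
\]
The integrand vanishes where $j=i$. Elsewhere, $p_i-p_j=|p_j-M_j|$ and $p_i-p_j\ge|p_i-M_i|$. Splitting $\lambda(p_i-p_j)$ into two halves proves the claim.
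\end{proof}

For the proposition, take $\|\cdot\|=|\cdot|$ and
\[
p_\pm(x)=c_m\phi(x)\big(\cosh^mx\pm\sinh^mx+e^x\big),
\]
where $c_m$ normalizes $p=p_++p_-$. The brackets are nonnegative combinations of exponentials, so this is a finite Gaussian mixture. It is balanced, and $\hn(x)=\sign x$ away from $0$.

The attack $x'=x-y\epsilon$ has $D=0$. For $\epsilon\le1$ we have $|\Delta_\pm|\le C\epsilon e^{C|x|}p$, while $|p_+-p_-|\ge c\,p\min(1,|x|^m)$. Apply Lemma~\ref{lem:cert}, using $[u-v]_+\le u^2/v$ outside $[-1,1]$. This gives
\[
T_\lambda\le C\epsilon(\epsilon/\lambda)^{1/m}+C\epsilon^2/\lambda .
\]

The classifier $h_s(x)=\sign(x-s)$ satisfies $\Ra(h_s)=\Rn(h_s)+\epsilon p(s)+O(\epsilon^2)$ and $\cE(h_s)=O(s^{m+1})$. Since $p'(0)>0$, taking $s=-\kappa\epsilon^{1/m}$ with a small constant $\kappa>0$ gives $S\ge c\,\epsilon^{1+1/m}$ for small $\epsilon$. Both bounds now follow from \eqref{eq:T}, with $\lambda$ a large constant for the lower one. \qed

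\section{Proof of Theorem \ref{thm:main}}\label{app:main}
In this appendix, $\lesssim$ hides universal constants, and $p_k$ refers to the unperturbed mixture. Since $T_{1/2}\le3/2$, we may assume that $u:=r\sqrt\Lambda\le1/4$. Then $r\le1$.

We use two elementary facts. If $\E e^{Y^2}\le e^{b^2}$ and $b\ge1$, then $\E|Y|^3\lesssim b^3$. Also, for real $a$ and $s\ge0$,
\begin{equation}\label{eq:hazard}
\Prb[a\le\sigma E_j\le a+s]\le\frac s\sigma\,\Prb[\sigma E_j>a].
\end{equation}
This property of exponential perturbations is familiar from the analysis of follow-the-perturbed-leader \cite{kv}.

\subsection{Three lemmas}
Let $\eta_j=p_j/\sum_lp_l$. Let $\Pi_x$ be the law of the centre given $x$, with mean $m(x)$, and let $\Pi_{x,j}$ be its law given $x$ and $y=j$. Define
\[
Q(x)=\int e^{|\vartheta-m(x)|^2/16}\,\Pi_x(d\vartheta),\qquad L_j(x)=\sqrt{1+\ln\big(Q(x)/\eta_j(x)\big)}\ \ge1 .
\]
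Fix a class $k$ and a centre $\theta$. Put $\gamma=\mathcal N(\theta,I)$ and $Z=x-\theta$. Let $\cL=\sum_a\partial_a^2-\ip Z\nabla$ be the generator of the Ornstein--Uhlenbeck semigroup $P_t$ of $\gamma$; see \cite{bogachev}. Let $\zeta$ be the supremum of $|\ip Z{\vartheta-\vartheta'}|/|\vartheta-\vartheta'|$ over distinct points in the union of the supports of the $\nu_j$, with $\zeta=0$ if $N=1$. Finally, set
\[
g_j=\ln(p_j/p_k)=L_k^2-L_j^2,\qquad \ell_j=L_j+L_k+\zeta,\qquad \ell=L_k+\zeta+\sqrt{\ln K}.
\]

\begin{lemma}\label{lem:post}
If $(k,\theta,x)$ is drawn from the unperturbed mixture, then $\E\ell^3\lesssim\Lambda^{3/2}$. For every $x$ and every $x'$ with $|x'-x|\le1$,
\[
|\nabla g_j(x')|\lesssim L_j+L_k,\qquad \|\nabla^2g_j(x')\|_{op}\lesssim(L_j+L_k)^2,\qquad |\cL g_j(x)|\lesssim\ell_j^2,\qquad |\cL\nabla g_j(x)|\lesssim\ell_j^3,
\]
where the right sides are evaluated at $x$. All derivatives of $g_j$ grow at most polynomially.
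\end{lemma}

\begin{proof}
Let $\vartheta,\vartheta'$ be conditionally independent samples from $\Pi_x$. By Jensen's inequality, $\E Q\le\E e^{|\vartheta-\vartheta'|^2/16}$. Both $x-\vartheta$ and $x-\vartheta'$ are standard Gaussian, so Cauchy--Schwarz gives $\E Q\le\E e^{|Z|^2/4}=2^{d/2}$.

If $N<\infty$, let centre $a$ have total weight $\tau_a$, and let $f_a$ be $\tau_a$ times the density of $\mathcal N(a,I)$. Then
\[
\Prb[\vartheta=a,\vartheta'=b]=\int\frac{f_af_b}{\sum_cf_c}\le\int\sqrt{f_af_b}=\sqrt{\tau_a\tau_b}\,e^{-|a-b|^2/8},
\]
so $\E Q\le(\sum_a\sqrt{\tau_a})^2\le N$. Since $k$ has law $\eta(x)$ given $x$, we obtain $\E e^{L_k^2}=eK\,\E Q\le e^{1+\Lambda}$. Also $\E e^{\zeta^2/4}\le\min(2^{d/2},\sqrt2N^2)$. This proves the first claim.

Write $m=m(x)$. Since $\eta_j\Pi_{x,j}\le\Pi_x$, we have $\int e^{|\vartheta-m|^2/16}d\Pi_{x,j}\le e^{L_j^2}$. The density of $\Pi_{x',j}$ with respect to $\Pi_{x,j}$ is proportional to $e^{\ip{x'-x}{\vartheta-m}}\le e^{8+|\vartheta-m|^2/32}$. By Jensen's inequality, its normalizing constant is at least $e^{-4L_j}$. Hence
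\[
\int e^{|\vartheta-m|^2/32}\,d\Pi_{x',j}\le e^{13L_j^2},\qquad\text{and so}\qquad \int|\vartheta-m|^3\,d\Pi_{x',j}\lesssim L_j^3 .
\]
The function $\ln p_j(x')+|x'|^2/2$ is a cumulant generating function. Its gradient and Hessian are the mean $m_j$ and covariance $C_j$ of $\Pi_{x',j}$, and the Laplacian of its gradient is $\int(\vartheta-m_j)|\vartheta-m_j|^2d\Pi_{x',j}$. This bounds $\nabla g_j=m_j-m_k$, $\nabla^2g_j=C_j-C_k$, and the Laplacians of $g_j$ and $\nabla g_j$.

For the drift terms of $\cL$, take $x'=x$. The definition of $\zeta$ gives $|\ip Z{m_j-m_k}|\lesssim\zeta(L_j+L_k)$. With independent $\vartheta,\vartheta'\sim\Pi_{x,j}$, it also gives
\[
|C_jZ|=\tfrac12\big|\E(\vartheta-\vartheta')\ip{\vartheta-\vartheta'}Z\big|\lesssim\zeta L_j^2 .
\]

Finally, $p_j(x)\ge c\,e^{-|x|^2}$ for some $c>0$ depending on the mixture. So $\int e^{|\vartheta-x|^2/4}d\Pi_{x,j}=O(e^{|x|^2})$, and all moments of $\Pi_{x,j}$ grow at most polynomially in $x$.
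\end{proof}

Put $\xi_j=\sigma E_j$ for $j\ne k$, and $\xi_k=0$. Let $J$ be the almost surely unique maximizer of $g_j(x)+\xi_j$ over $j\in[K]$. We control its law by the smooth weights $\omega_j=e^{g_j/\sigma}/\sum_le^{g_l/\sigma}$.

\begin{lemma}\label{lem:soft}
For every $x$ we have $\Prb[J=j]\le3\omega_j$ for $j\ne k$, and $\sum_j|\cL(\omega_j\nabla g_j)|\lesssim\ell^3/\sigma^2$.
\end{lemma}

\begin{proof}
Let $a_l=e^{g_l/\sigma}$, $A=\sum_{l\ne j}a_l$ and $M=\max_{l\ne j}a_le^{\xi_l/\sigma}$. For $l\ne k$ we have $\Prb[a_le^{E_l}\le1/s]\le e^{-a_ls}$, and for $l=k$ we have $\one[1\le1/s]\le e^{1-s}$. Thus $\Prb[1/M\ge s]\le\min(1,e^{1-As})$, which gives $\E[1/M]\le2/A$. Therefore
\[
\Prb[J=j]=\E\min(1,a_j/M)\le\min(1,2a_j/A)\le3a_j/(a_j+A)=3\omega_j .
\]

For the second claim, let $\bar g=\sum_l\omega_l\nabla g_l$. Then
\[
\nabla\ln\omega_j=\frac{\nabla g_j-\bar g}\sigma,\qquad
\cL\ln\omega_j=\frac{\cL g_j-\sum_l\omega_l\cL g_l}\sigma-\frac{\sum_l\omega_l|\nabla g_l-\bar g|^2}{\sigma^2}.
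\]
Put $\bar\ell=(\sum_l\omega_l\ell_l^3)^{1/3}$. Lemma~\ref{lem:post} gives $|\nabla\omega_j|\lesssim\omega_j(\ell_j+\bar\ell)/\sigma$ and $|\cL\omega_j|\lesssim\omega_j(\ell_j+\bar\ell)^2/\sigma^2$. By the product rule, the sum in question is $\lesssim\bar\ell^3/\sigma^2$. Finally, $\omega_j\le\min(1,e^{g_j/\sigma})\le e^{g_j}$, so $\sum_j\omega_je^{L_j^2}\le Ke^{L_k^2}$. Hence $\bar\ell\lesssim\ell$.
\end{proof}

For finite measures with densities $p$ and $q$, write $H^2(q,p)=\int(\sqrt q-\sqrt p)^2$. This is jointly convex and homogeneous of degree one, so it is subadditive under sums and integrals of pairs of measures.

\begin{lemma}\label{lem:flow}
Let $0<t\le1$, and let $z$ be a smooth vector field with $|z|\le\rho$ and $\|\nabla z\|_{HS}\le\rho/\sqrt t$. Let $\Psi_s$ be its flow. For every nonnegative $\chi\in W^{1,2}(\gamma)$,
\[
H^2\big((\Psi_\epsilon)_\#(\chi^2\gamma),\chi^2\gamma\big)\lesssim r^2\int\big(|\nabla\chi|^2+\chi^2/t\big)\,d\gamma .
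\]
\end{lemma}

\begin{proof}
The operators $U_s\chi=(\chi\circ\Psi_{-s})\,(d(\Psi_s)_\#\gamma/d\gamma)^{1/2}$ form a unitary group on $L^2(\gamma)$. The left side equals $\|U_\epsilon\chi-\chi\|^2_{L^2(\gamma)}$. Write $\dv_\gamma v=\dv v-\ip Zv$. On $C_c^\infty$, the generator of the group is
\[
\chi\mapsto-\tfrac12\ip z{\nabla\chi}-\tfrac12\dv_\gamma(\chi z).
\]
For compactly supported smooth $v$, integration by parts gives
\[
\int(\dv_\gamma v)^2d\gamma=\int\big(|v|^2+\tr((\nabla v)^2)\big)d\gamma\le\int\big(|v|^2+\|\nabla v\|_{HS}^2\big)d\gamma .
\]
So the generator applied to $\chi$ has squared norm $\lesssim\rho^2\int(|\nabla\chi|^2+\chi^2/t)d\gamma$. By unitarity, $\|U_\epsilon\chi-\chi\|$ is at most $\epsilon$ times that norm. The resulting inequality extends to $W^{1,2}(\gamma)$ by density of $C_c^\infty$.
\end{proof}

\subsection{The attack}
Let $\delta>0$ and $t\in(0,1]$, to be chosen later. Consider a sample from class $k$ with centre $\theta$. For $j\ne k$, let $v_j(x)$ be a Borel choice of maximizer of $\ip{\nabla g_j(x)}\cdot$ over $B$, and put
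\[
z_j=P_tv_j,\qquad b_j=g_j+\xi_j-\max_{l\ne j}(g_l+\xi_l),\qquad \chi_j=\min\big(1,[b_j]_+/\delta\big).
\]
The field $z_j$ is smooth and takes values in $B$. With $Z'$ standard Gaussian, Mehler's formula gives
\[
\nabla z_j(x)=(e^{2t}-1)^{-1/2}\,\E\Big[v_j\big(\theta+e^{-t}(x-\theta)+\sqrt{1-e^{-2t}}\,Z'\big)Z'^T\Big].
\]
Bessel's inequality, applied to each row, yields $\|\nabla z_j\|_{HS}\le\rho/\sqrt t$.

At most one $\chi_j(x)$ is nonzero. With probability $\chi_j(x)^2$, the attack moves $x$ along the flow of $z_j$ for time $\epsilon$. Otherwise it sets $x'=x$. By convexity of $B$, we have $x'\in x+\epsilon B$. Note that the attack on class $k$ does not depend on $E_k$.

\subsection{Averaging over the weight of the attacked class}
Let $W_k=e^{\sigma E_k}$, and let $q_k$ be $\pi_k$ times the density of $x'$ in class $k$. For this class, define
\[
f=\max_j(g_j+\xi_j),\qquad \bar f(x)=\max_{x+\epsilon B}f .
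\]
The perturbed Bayes classifier predicts $k$ where $\sigma E_k>f$, and does not where $\sigma E_k<f$. So the attack can fail only if $f(x')\le\sigma E_k\le\bar f(x)$.

Apply Lemma~\ref{lem:cert} to the perturbed mixture, and discard the normalizing factor $1/\sum_j\pi_jW_j\le1$. With $\Delta_k=q_k-p_k$ and $\tilde M_k=\max_{j\ne k}W_jp_j$, we obtain
\[
T_{1/2}\le\sum_k\pi_kW_k\,\Prb\big[f(x')\le\sigma E_k\le\bar f(x)\mid y=k,E_1,\dots,E_K\big]+\sum_k\int\Big[W_k|\Delta_k|-\tfrac14|W_kp_k-\tilde M_k|\Big]_+ .
\]

Average each $k$th term over $E_k$ alone. We have $\E W_k\le2$, and $\E[W_k\one[\sigma E_k\in I]]\le|I|/\sigma$ for every interval $I$. This handles the first sum.

For the second, fix $x$ and let $a=|\Delta_k|/p_k$. If $a\ge1/8$, the integrand has mean at most $2ap_k$. If $a<1/8$, it vanishes unless $\sigma E_k$ lies in an interval of length $\ln\frac{1+4a}{1-4a}\le16a$, so its mean is at most $16a^2p_k/\sigma$. In both cases the mean is $\lesssim p_k\min(a,a^2)/\sigma\lesssim(\sqrt{q_k}-\sqrt{p_k})^2/\sigma$. Therefore
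\begin{equation}\label{eq:reduce}
\sigma\,\E T_{1/2}\lesssim\sum_k\E H^2(q_k,p_k)+\E\big[\bar f(x)-f(x')\big].
\end{equation}
From here on, $(k,\theta,x)$ is drawn from the unperturbed mixture, independently of $E_1,\dots,E_K$.

\subsection{Bounding the two terms}
Let $o_j=\max_{x+\epsilon B}g_j-g_j(x)$. Then $o_k=0$, and $0\le o_j\lesssim r(L_j+L_k)$ by Lemma~\ref{lem:post}. Call $j$ \emph{relevant} if $g_j(x)+o_j+\xi_j\ge0$. Given $(k,\theta,x)$, this has probability at most
\[
e^{g_j+o_j}\le e^{CL_k^2-L_j^2/2}
\]
for a universal $C$. The maximum of $e^{L_j^2/2}$ over relevant $j$ thus has conditional mean at most $Ke^{CL_k^2}$. So $\hat\ell=\max\{\ell_j:j\text{ relevant}\}$ has conditional second moment $\lesssim\ell^2$, and
\begin{equation}\label{eq:lhat}
\E\hat\ell^2\lesssim\Lambda .
\end{equation}

\paragraph{The Hellinger term.}
For $j\ne k$, let $I_j$ attain the maximum in the definition of $b_j$. This index does not depend on $E_j$. It is relevant, because that maximum includes $g_k+\xi_k=0$. For the same reason, $J$ is relevant.

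The function $\chi_j$ lies in $W^{1,2}(\gamma)$, and almost everywhere
\[
|\nabla\chi_j|\lesssim\delta^{-1}(\ell_j+\ell_{I_j})\,\one[0<b_j<\delta].
\]
Apply \eqref{eq:hazard} to $E_j$, conditionally on everything else. It replaces $\one[0<b_j<\delta]$ by $(\delta/\sigma)\one[J=j]$ in expectation. Summing over $j$ gives $\E\sum_j|\nabla\chi_j|^2\lesssim\E\hat\ell^2/(\sigma\delta)$.

The mass that the attack leaves in place contributes nothing to $H^2$, and $\sum_j\chi_j^2\le1$. Subadditivity over $\theta$ and $j$, Lemma~\ref{lem:flow} and \eqref{eq:lhat} now give
\begin{equation}\label{eq:hell}
\sum_k\E H^2(q_k,p_k)\lesssim\frac{r^2}t+\frac{r^2\Lambda}{\sigma\delta}.
\end{equation}

\paragraph{The failure term.}
Let $J'$ maximize $g_j(x)+o_j+\xi_j$. This index is relevant, and the maximum equals $\bar f(x)$. Since $f(x')\ge g_J(x')+\xi_J$, the definition of $J$ gives
\begin{equation}\label{eq:split}
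\bar f(x)-f(x')\le o_{J'}\one[J'\ne J]+\big[o_J-g_J(x')+g_J(x)\big].
\end{equation}

Suppose that $J'=j\ne J$ with $j\ne k$. Then $g_j(x)+\xi_j$ lies in $[M'-o_j,M']$, where $M'=\max_{l\ne j}(g_l(x)+o_l+\xi_l)$ does not depend on $E_j$. By \eqref{eq:hazard}, this has conditional probability at most $o_j/\sigma$ times that of $J'=j$. So the first term of \eqref{eq:split} has mean at most $\E o_{J'}^2/\sigma\lesssim r^2\Lambda/\sigma$.

The second term of \eqref{eq:split} vanishes if $J=k$. If $J=j\ne k$ and $b_j<\delta$, it is $\lesssim r\ell_j$. By \eqref{eq:hazard} and \eqref{eq:lhat}, these cases contribute $\lesssim r\sqrt\Lambda\,\delta/\sigma$ in total.

If $J=j\ne k$ and $b_j\ge\delta$, the point follows the flow of $z_j$, and $|x'-x-\epsilon z_j(x)|\le r^2/\sqrt t$. By Taylor's formula and Lemma~\ref{lem:post}, the second term of \eqref{eq:split} is then at most
\[
\epsilon\ip{\nabla g_j(x)}{v_j(x)-z_j(x)}+Cr^2\big(\ell_j^2+1/t\big).
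\]
The last summand contributes $\lesssim r^2\Lambda+r^2/t$. The inner product is nonnegative and does not depend on $E_1,\dots,E_K$. By Lemma~\ref{lem:soft}, its contribution given $(k,\theta)$ is at most $3\epsilon$ times
\[
\sum_{j\ne k}\int\ip{G_j}{v_j-P_tv_j}\,d\gamma=\sum_{j\ne k}\int\ip{G_j-P_tG_j}{v_j}\,d\gamma\le\rho\,t\sum_j\int|\cL G_j|\,d\gamma,\qquad G_j:=\omega_j\nabla g_j .
\]
Here we used the symmetry of $P_t$, its contractivity in $L^1(\gamma)$, and the identity $P_tG_j-G_j=\int_0^tP_s\cL G_j\,ds$. The identity is valid because the derivatives of $G_j$ grow at most polynomially. By Lemmas~\ref{lem:post} and~\ref{lem:soft}, the average of this contribution is $\lesssim rt\Lambda^{3/2}/\sigma^2$.

\paragraph{Choice of parameters.}
Inserting these estimates and \eqref{eq:hell} into \eqref{eq:reduce}, we get
\[
\sigma\,\E T_{1/2}\lesssim\frac{r^2}t+\frac{rt\Lambda^{3/2}}{\sigma^2}+\frac{r^2\Lambda}{\sigma\delta}+\frac{r\sqrt\Lambda\,\delta}\sigma+\frac{r^2\Lambda}\sigma .
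\]
Take $\delta=\sqrt u$ and $t=\sigma\sqrt u/\Lambda\le1$. Each term is then at most $u^{3/2}/\sigma$. Together with \eqref{eq:T}, this proves the theorem. \qed

\section{Proof of Theorem \ref{thm:fixed}}\label{app:fixed}
\subsection{The upper bound}
Here $c,C>0$ depend only on $\pi$ and the distances between the means. We prove that, for each $\lambda>0$ and all $r$ below a threshold depending on $\lambda$ and these data,
\begin{equation}\label{eq:Tfixed}
T_\lambda\le C\big(r^{3/2}\lambda^{-1/2}+r^2/\lambda\big),
\end{equation}
and that the first summand is absent for collinear means. Part 1 then follows from \eqref{eq:T} for small $r$, and from $\Gu\le1$ for the remaining $r$.

Let $s_k=\ln p_k$. The differences $s_k-s_j$ are nonconstant affine functions. Call $k$ \emph{active} if its cell $A_k=\{s_k=\max_ls_l\}$ has nonempty interior, and let $\cA$ be the set of active classes. The active cells cover $\R^d$. We do not attack inactive classes, so they contribute nothing in Lemma~\ref{lem:cert}.

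Fix $k\in\cA$, let $\Prb_k$ denote the law $\mathcal N(\mu_k,I)$, and put $\delta=\sqrt{r/\lambda}$. Both $\delta$ and $r/\delta$ tend to $0$ with $r$. Let $f=s_k-\max_{j\in\cA\setminus\{k\}}s_j$. Let $\Omega$ be the set where the two largest of the scores $s_j$, $j\in\cA\setminus\{k\}$, differ by at most $2\delta$. It is empty if $|\cA|=2$.

For $s,\delta\le c$, we claim that
\begin{equation}\label{eq:junction}
\Prb_k[|f|\le s,\ x\in\Omega]\le Cs\delta,
\end{equation}
and that this probability is zero for collinear means. The event implies $|s_k-s_j|\le s$ and $|s_j-s_l|\le2\delta$ for some distinct $j,l\in\cA\setminus\{k\}$. If $\mu_k,\mu_j,\mu_l$ are not collinear, these two differences have a bounded joint density. If they are collinear, the two differences have parallel gradients and no common zero. Indeed, a common zero would make one of the three scores a strict convex combination of the other two, so its class would be inactive. The event is therefore empty for small $s,\delta$. This proves the claim.

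For $j\in\cA\setminus\{k\}$, let $u_j$ maximize $\ip{\mu_j-\mu_k}\cdot$ over $\epsilon B$. The attack moves $x$ to $x+u_j$ with probability
\[
\chi_j(x)=\min\Big(1,\ \delta^{-1}\big[s_j-\max_{l\in\cA\setminus\{j,k\}}s_l\big]_+\Big),
\]
understood as $1$ if $|\cA|=2$. Otherwise it leaves $x$ in place. At most one $\chi_j(x)$ is nonzero.

\paragraph{Failure probability.}
If the attack fails, then $x'\in A_k$, and $s_k\le s_j$ somewhere on $x+\epsilon B$ for some $j\in\cA\setminus\{k\}$. So $|f(x)|\le Cr$, and $s_j(x)$ is within $Cr$ of the leading rival score. If also $x\notin\Omega$, then $j$ is the leading rival and $\chi_j(x)=1$. In that case $x'$ minimizes $s_k-s_j$ over $x+\epsilon B$. Together with $x'\in A_k$ this forces $s_k(x')=s_j(x')$, which is a null event. By \eqref{eq:junction}, $D\le Cr\delta$, and $D=0$ for collinear means.

\paragraph{Change of density.}
We have $\Delta_k(x)=\sum_j[(\chi_jp_k)(x-u_j)-(\chi_jp_k)(x)]$. Each $\chi_j$ is $(C/\delta)$-Lipschitz, and is constant on $x+\epsilon B$ when $x\notin\Omega$. With $Z=x-\mu_k$, it follows that
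\[
|\Delta_k|\le p_k\Big(rY+\frac{Cr}\delta\one_\Omega\Big),\qquad Y=\sum_je^{2+2|\ip Z{u_j/r}|}.
\]
Since $|u_j|\le r$, the second moment of $Y$ under $\Prb_k$ is at most $C$.

Next, $|p_k-M_k|\ge c\,p_k\min(1,|f|)$. This is immediate if $f\le0$. If $f>0$, it follows from $s_k-s_l\ge|\mu_k-\mu_l|\operatorname{dist}(x,\partial A_k)\ge cf$ for every $l\ne k$. So the $k$th integral in Lemma~\ref{lem:cert} is at most
\[
\E_k\big[rY-c\lambda\min(1,|f|)\big]_++\E_k\Big[\frac{Cr}\delta\one_\Omega-c\lambda\min(1,|f|)\Big]_+ .
\]
Since $r/(\lambda\delta)=\delta$, the second integrand vanishes unless $x\in\Omega$ and $|f|\le C\delta$. By \eqref{eq:junction}, it contributes at most $Cr\delta$, and nothing for collinear means.

On $\{|f|\ge1\}$, the first integrand is at most $Cr^2Y^2/\lambda$. On $\{|f|<1\}$, we have $|f|=|s_k-s_j|<1$ for some $j$, so the component of $Z$ along $\mu_j-\mu_k$ is at most $C$ in size. Then $Y\le CY_j$, where $Y_j$ is defined like $Y$ with that component removed. The variable $Y_j$ has second moment at most $C$. It is independent of $s_k-s_j$, whose density is at most $C$. Hence
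\[
\E_k\big[CrY_j-c\lambda|s_k-s_j|\big]_+\le Cr^2/\lambda .
\]
Summing over $j$ and $k$ proves \eqref{eq:Tfixed}.

\subsection{The lower bound}\label{app:lower}
We return to the original coordinates and translate the triple point to the origin. Constants may now depend on the mixture and the norm. It suffices to prove $S\ge c\,\epsilon^{3/2}$. Indeed, by \eqref{eq:Tfixed}, a large fixed $\lambda$ then gives $T_\lambda\le S/2$ for small $\epsilon$, and \eqref{eq:T} applies.

Near the origin, the Bayes cells coincide with the three cones on which $\ip{w_k}x$ is largest among $k=1,2,3$. The cones are separated by half-hyperplanes $F_1,F_2,F_3$, with $F_i$ oriented by its normal $a_i$. These meet along $V=\{a_1,a_2\}^\perp$. Let $\mathbb B_s$ be the open Euclidean ball of radius $s$ about the origin. For a smooth diffeomorphism $\Psi$ that is the identity outside $\mathbb B_1$, define
\[
\Per(\Psi)=\sum_{i=1}^3\int_{\Psi(F_i)\cap\mathbb B_2}\|n\|_*,
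\]
where $n$ is the oriented Euclidean unit normal and the integral is with respect to surface area.

\paragraph{A deformation with smaller perimeter.}
We use a flux computation of the kind behind paired calibrations \cite{lm}. Let $\Psi=\mathrm{id}+tU$, with $U\in C_c^\infty(\mathbb B_1;\R^d)$ and $t>0$ small. By the divergence theorem on each cell, the vector
\[
X_t=\int_{\Psi(F_i)\cap\mathbb B_2}n-\int_{F_i\cap\mathbb B_2}n
\]
does not depend on $i$.

Let $v_i$ be the gradient of $\|\cdot\|_*$ at $a_i$, so that $\Xi=v_1+v_2+v_3$. In case (a), $v_i=\sign(a_i)$. On $F_i$ we have $\|n\|_*=\ip{v_i}n$. On $\Psi(F_i)$ the same holds up to a uniform error $o(t)$. In case (a) there is no error, because the $\ell_1$ norm is linear near $a_i$. Therefore
\begin{equation}\label{eq:flux}
\Per(\Psi)-\Per(\mathrm{id})=\ip\Xi{X_t}+o(t),\qquad\text{with no error term in case (a).}
\end{equation}

Choose orthonormal coordinates in which $F_1=\{x_1=0,\ x_2\ge0\}$, with normal along the positive first axis. Take $U=(U_1,U_2,0,\dots,0)$. Parametrized over $F_1$, the vector area element of $\Psi(F_1)$ has components
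\[
1+t\partial_2U_2,\qquad -t\partial_2U_1,\qquad -t\partial_aU_1-t^2(\partial_2U_2\,\partial_aU_1-\partial_2U_1\,\partial_aU_2)\quad(a\ge3).
\]
The last bracket equals $\partial_a(U_1\partial_2U_2)-\partial_2(U_1\partial_aU_2)$. Integrating over $F_1$ gives
\[
X_t=\Big(-t\int_VU_2,\quad t\int_VU_1,\quad\Big(-t^2\int_VU_1\,\partial_aU_2\Big)_{a\ge3}\Big),
\]
where for $d=2$ the integral over $V$ means evaluation at $0$.

If $\Xi\notin V$, we choose $U$ so that the term of order $t$ in \eqref{eq:flux} is negative. This covers case (b). In case (a), the entries of $\Xi$ in the original coordinates are odd integers, so $\Xi\ne0$. If $\Xi\in V$ in that case, take $U_1=\partial_\Xi U_2$, with $U_2$ chosen so that $U_1$ does not vanish identically on $V$. Then \eqref{eq:flux} equals $-t^2\int_V(\partial_\Xi U_2)^2<0$. In all cases, we can fix $\Psi$ with $\Per(\Psi)<\Per(\mathrm{id})$.

\paragraph{A more robust classifier.}
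Let $\delta=\kappa\sqrt\epsilon$, with $\kappa>0$ to be chosen. In a fixed small neighborhood of the origin, pick at least $c\,\delta^{2-d}$ points $x_i\in V$ such that the balls $x_i+\mathbb B_{2\delta}$ are disjoint. Let $\Psi_\delta(x)=x_i+\delta\Psi((x-x_i)/\delta)$ on the $i$th ball, and let $\Psi_\delta$ be the identity elsewhere. Put $h=\hn\circ\Psi_\delta^{-1}$.

On the $i$th ball, each of $p_1,p_2,p_3$ equals $P_i(1+O(\delta))$, where $P_i=p_1(x_i)\ge c$. Hence $\cE(h)\le C\delta^{d+1}\sum_iP_i$. For any classifier we have the decomposition \cite{trades,bgm}
\[
\Ra(h)-\Rn(h)=\int p_{h(x)}(x)\,\one[h\text{ is not constant on }x+\epsilon B]\,dx .
\]
For small $\epsilon$, the integrands for $h$ and $\hn$ agree outside the balls.

Inside a ball, rescale by $\delta$, so that the budget becomes $\tau=\epsilon/\delta\to0$. The first-order tube formula for smooth hypersurfaces says that the $\tau B$-neighborhood of $\Psi(F_i)$ has volume $2\tau\int_{\Psi(F_i)\cap\mathbb B_2}\|n\|_*+o(\tau)$ within $\mathbb B_2$. The three neighborhoods overlap in volume $O(\tau^2)$. Thus the points of $\mathbb B_2$ where the indicator is $1$ have volume $2\tau\Per(\Psi)+o(\tau)$. The same holds for $\hn$ with $\Per(\mathrm{id})$.

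For small $\epsilon$, the $i$th ball therefore lowers the integral by at least $cP_i\epsilon\delta^{d-1}$. We conclude that
\[
S\ge\Ra(\hn)-\Ra(h)\ge(c\,\epsilon-C\delta^2)\,\delta^{d-1}\sum_iP_i ,
\]
where $c$ and $C$ do not depend on $\kappa$. Choosing $\kappa^2=c/(2C)$ gives $S\ge c'\epsilon\delta=c'\kappa\,\epsilon^{3/2}$. \qed

\section{Proof of Corollary \ref{cor}}\label{app:cor}
Up to a common term, $\ln p_k(x)=\ip{w_k}x+c_k$, where $c_k=\ln\pi_k-\frac12w_k^T\Sigma w_k$. For almost every choice of the means, the following hold:
\begin{itemize}
\item no difference $w_i-w_j$ has a zero entry;
\item no three of the $w_k$ are collinear or form an equilateral triangle;
\item no four of the lifted points $(w_k,c_k)\in\R^{d+1}$ lie in a two-dimensional plane.
\end{itemize}
For the last condition, note that the fourth lifted point ranges over a strictly concave paraboloid. This meets a given plane above a null subset of $\R^d$.

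The upper faces of the convex hull of the lifted points project onto a subdivision of the convex hull of the $w_k$. The latter hull has dimension at least two, so some upper face is two-dimensional. That face contains exactly three lifted points, and it is exposed by a vector $(x,1)$. This $x$ is a triple point. Condition (a) of Theorem~\ref{thm:fixed} holds for $\ell_\infty$. For $\ell_2$, the vector $\Xi=\sum_ia_i/|a_i|$ lies in the span of $a_1,a_2$ and vanishes only for an equilateral triangle, so condition (b) holds. This proves part 1.

For part 2, choose $a_1\ne0$ at which $\|\cdot\|_*$ is differentiable. Let $a_2\to a_1$ through vectors not parallel to $a_1$ such that $\|\cdot\|_*$ is differentiable at $a_2$ and at $a_3=-a_1-a_2$. Almost every $a_2$ qualifies. The gradient of a convex function is continuous on its set of differentiability points, so $\ip\Xi{a_1}\to\|a_1\|_*>0$. Hence condition (b) holds for some three non-collinear means. Such means have a triple point for every choice of proportions, so $\liminf_{\epsilon\to0}\epsilon^{-3/2}\Gl>0$ for every $\tilde\pi$. Fatou's lemma completes the proof. \qed

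\end{document}
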